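# Measurable multipliers for convex minimization problems with convexly analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Léonard proved that the minimization of an inf-compact convex function under a closed convex constraint admits a Lagrange multiplier when the constraint meets an intrinsic core. This multiplier is an algebraic linear form, and its domain is often negligible for the probability laws of interest. We consider problems of finite value whose epigraph and constraint set are convexly analytic, which allows Borel costs and non-closed constraints. For a Radon probability measure $m$ fixed in advance, we give a necessary and sufficient condition for the existence of a multiplier which is defined $m$-almost everywhere and is measurable in Lusin's sense. The condition holds, with no constraint qualification, whenever the averages of $m$ are directions in which the constraint can be moved both ways. We apply this to dominating points and moment problems in separable Banach spaces.

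## 1. Introduction

### 1.1. Motivations

Conditional laws of large numbers, entropy methods and mass transportation all lead to a problem

$$\text{minimize } I(\ell)\ \text{ subject to } T\ell\in C_0,\quad \ell\in\mathcal L_0, \tag{P}$$

where $I$ and $C_0\subset\mathcal X_0$ are convex and $T:\mathcal L_0\to\mathcal X_0$ is linear. In [16, Theorems 3.3 and 3.4], Léonard obtains a multiplier $\bar y$ and characterizes the minimizers through it. His function $I$ is inf-compact, his constraint is closed, and he assumes that $C_0$ meets the intrinsic core of $T(\operatorname{dom}I)$:

$$C_0\cap\operatorname{icor}T(\operatorname{dom}I)\neq\emptyset. \tag{1}$$

The multiplier is an algebraic linear form on the span $\mathcal X$ of $T(\operatorname{dom}I)$, and it supports $C_0\cap\mathcal X$.

In probability one wants to evaluate $\bar y$ at a random vector and to integrate the result. In infinite dimension the random vector typically lies outside $\mathcal X$ almost surely. What is needed is a measurable multiplier, defined on a subspace of full measure, which supports $C_0$ on all of that subspace.

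### 1.2. Measurable dual attainment

Suppose that the value $v$ of (P) is finite, and put

$$\varphi(z)=\inf\{I(\ell);\ T\ell+z\in C_0\}.$$

Let $V$ be the space of the directions $z$ such that $\varphi(\pm sz)<\infty$ for some $s>0$. In the setting of [16], condition (1) gives $V\supset\mathcal X$.

We assume that $C_0$ and the epigraph of $I$ are convexly analytic, and that closed convex hulls of compact sets are compact in $\mathcal X_0$ (Section 3.1). Fix a Radon probability measure $m$ on $\mathcal X_0$. Our main result, Theorem 3.1, states that a multiplier which is Lusin measurable for $m$ exists if and only if $\varphi$ satisfies a lower Lipschitz estimate at $0$ along the *averages* $\int h(z)z\,m(dz)$. By Theorem 3.2, this estimate is automatic when the averages lie in $V$, even if $m(V)=0$.

This strengthens the dual attainment and representation theorems of [16] in three ways.

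- The multiplier is measurable and defined almost everywhere. The Kuhn–Tucker inequalities hold at every point of its domain.
- Closedness of the constraint and inf-compactness of $I$ are replaced by convex analyticity.
- The qualification (1) is not assumed, and the condition on $m$ is necessary as well as sufficient.

We make no claim about primal attainment, which fails for non-closed data. Also, the multiplier depends on $m$: Example 3.7 shows that it cannot always be chosen Borel.

### 1.3. Outline of the paper

Section 2 describes two questions which call for measurable multipliers. The abstract results are stated in Section 3, with examples showing their limits, and are applied in Section 4. Section 5 collects tools, and Section 6 contains the proofs of the abstract results.

### 1.4. About the literature

The closest work is [16] and its later version [18], which also treats affine constraints at points of algebraic subdifferentiability. For entropies, measurable exponents are obtained in [17] under (1), with the supporting inequality on the part of $C_0$ where the rate function is finite. See also [19].

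Removing a qualification by passing to a face is the idea of Borwein and Wolkowicz [5]. An algebraic multiplier on $V$ alone follows at once from the Hahn–Banach theorem, and we do not count it as new. The link between multipliers and bounded steepness of the value function goes back to Gale [9].

Choquet's capacitability theorem [6] was used by Kellerer [11] for marginal problems with Borel costs; see also [3]. Bartl, Cheridito and Kupper [1] combine it with medial limits, whose existence is not provable in ZFC, to treat monotone convex functionals. Our use of it descends from Mokobodzki's separation theorems for sets of measures, reported in [24].

The nearest result in method is Preiss's extension of Rainwater's theorem to convexly analytic sets of measures [23]. It combines the separation argument for analytic sets with Mazur's lemma, and we borrow its terminology and parametrization. These works concern measures and functions on a base space. Here there is no order structure, and the argument is run on unbounded, partially defined linear forms. To our knowledge Theorem 3.1 is new.

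### 1.5. Some notations

Vector spaces are real and topological spaces are Hausdorff. We write $\mathbb N=\{1,2,\dots\}$ and $\mathcal N=\mathbb N^{\mathbb N}$, ordered coordinatewise. Radon measures are finite and completed, and $m^*$ is the outer measure.

A *disc* is a nonempty compact convex symmetric set. A *form* is a real linear map $y$ defined on a vector subspace $\operatorname{dom}y$.

## 2. Probabilistic questions

### 2.1. Dominating points

Let $X_n$ be the mean of $n$ independent vectors with law $R$. Ney's method [20] estimates $\mathbb P(X_n\in C_0)$ by tilting $R$ with the exponential of the multiplier. This requires the multiplier to be $R$-measurable, and $X_n$ to lie in the associated half-space whenever $X_n\in C_0$.

Take for $R$ the standard Gaussian measure on $\mathbb R^{\mathbb N}$. The rate function is $\frac12\|x\|_2^2$, so $\mathcal X=\ell^2$, while $X_n\notin\ell^2$ almost surely. An inequality on $C_0\cap\mathcal X$ therefore concerns almost no value of $X_n$. An arbitrary algebraic extension of the multiplier need not be measurable or preserve the inequality.

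### 2.2. Borel costs

In moment and transport problems, $I(Q)=\int c\,dQ$. If $c$ is only Borel, $I$ need not be lower semicontinuous. One looks for an affine function which is below $c$ everywhere on its domain and equal to $c$ almost everywhere for an optimal $Q$. This again requires a multiplier defined at individual points, and not only at barycentres.

## 3. An abstract convex minimization problem

### 3.1. Assumptions

A map $\kappa$ from $\mathcal N$ to the compact subsets of a space is *upper semicontinuous* if $\{\sigma;\kappa(\sigma)\subset O\}$ is open for every open $O$. We put $\kappa[\tau]=\bigcup_{\sigma\le\tau}\kappa(\sigma)$.

A subset $A$ of a locally convex space is *convexly analytic* if $A=\bigcup_\sigma\kappa(\sigma)$ for such a map, with every $\kappa[\tau]$ contained in a compact convex subset of $A$. Such a set is convex.

Our hypotheses are the following.

- **(H1)** $\mathcal L_0$ and $\mathcal X_0$ are locally convex spaces, $T$ is linear and continuous, and every compact subset of $\mathcal X_0$ is contained in a disc.
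- **(H2)** $I:\mathcal L_0\to[0,\infty]$ has a convexly analytic epigraph, and $C_0$ is convexly analytic.
- **(H3)** $v=\inf(\mathrm P)$ is finite.

*Comments about the assumptions.* The condition on $\mathcal X_0$ holds in Banach and Fréchet spaces, in weak* duals of Banach spaces, and in algebraic duals with their weak topology.

By Lemma 5.1, a convex countable union of compact convex sets is convexly analytic. In particular, so is the epigraph of an inf-compact convex function. So is every Borel subset of a separable Banach space which is *measure convex*, meaning that it contains the closed convex hull of each of its compact subsets. Closed convex sets, open convex sets and their countable intersections are of this kind.

### 3.2. Multipliers and averages

We call $\ell$ *feasible* if $I(\ell)<\infty$ and $T\ell\in C_0$. The value function $\varphi$ is convex and $\varphi(0)=v$. Put

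$$D=\operatorname{dom}\varphi=C_0-T(\operatorname{dom}I),\qquad V=\bigcup_{n\ge1}n\,\big(D\cap(-D)\big).$$

A *multiplier* is a form $y$ on a subspace $W\supset V$ of $\mathcal X_0$ such that

$$I(\ell)+y(x-T\ell)\ge v\qquad\text{whenever } x\in C_0,\ \ell\in\mathcal L_0,\ x-T\ell\in W. \tag{2}$$

Equivalently, $\varphi+y\ge v$ on $W$.

Let $m$ be a Radon measure on $\mathcal X_0$. A form $y$ is *$m$-Lusin* if for each $\varepsilon>0$ there is a disc $K\subset\operatorname{dom}y$ on which $y$ is continuous and such that $m(\mathcal X_0\setminus K)<\varepsilon$. It is then defined $m$-almost everywhere and $m$-measurable. On each such disc it commutes with barycentres (Lemma 5.4).

A *compact partition* of a Radon probability measure $m$ is a sequence $(L_n)$ of disjoint compact sets, possibly empty, with $\sum_n m(L_n)=1$. For a compact set $L$, the *averages* of $m$ over $L$ are the weak integrals

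$$Z(L)=\Big\{\int_L h(z)z\,m(dz);\ h\text{ Borel},\ |h|\le1\Big\}.$$

We say that $m$ is *interior* if $Z(L_n)\subset V$ for all $n$, for some compact partition $(L_n)$. The exact condition is the following.

**(Q$_m$)** There are a compact partition $(L_n)$ and numbers $M_n>0$ such that

$$\varphi\Big(\int h(z)z\,m(dz)\Big)\ \ge\ v-\sum_n M_n\sup_{L_n}|h|$$

for every bounded Borel function $h$ vanishing outside a finite union of the $L_n$.

### 3.3. Statement of the abstract results

In the next three theorems, (H1)–(H3) hold and $m$ is a Radon probability measure on $\mathcal X_0$.

**Theorem 3.1 (Measurable dual attainment).** *There exists an $m$-Lusin multiplier $\bar y$ if and only if (Q$_m$) holds. Given $(L_n)$ and $(M_n)$ as in (Q$_m$), one can choose $\bar y$ with $\int_{L_n}|\bar y|\,dm\le M_n$ for all $n$.*

**Theorem 3.2 (Interior measures).**

- (a) *If $m$ is interior, then (Q$_m$) holds.*
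- (b) *If $m(V)=1$, then $m$ is interior.*
- (c) *Every multiplier is bounded on every disc contained in $V$.*

**Theorem 3.3 (Dual representation of the minimizers).** *Assume (Q$_m$). Let $\bar\ell$ be feasible and $\bar x=T\bar\ell$. Then $\bar\ell$ solves (P) if and only if there is an $m$-Lusin form $\bar y$ on a subspace $W\supset V$ such that*

- (a) $\bar y(x-\bar x)\ge0$ *for all* $x\in C_0\cap(\bar x+W)$;
- (b) $I(\ell)\ge I(\bar\ell)+\bar y(T\ell-\bar x)$ *whenever* $T\ell\in\bar x+W$.

*The same $\bar y$ can be used for all the minimizers.*

### 3.4. The case of a convex conjugate

We recall Léonard's setting, in the formulation of [18]. The spaces $\mathcal L_0$ and $\mathcal X_0$ are the algebraic duals of vector spaces $\mathcal U_0$ and $\mathcal Y_0$, with their weak topologies. The operator $T$ is the adjoint of an injective map $T^T:\mathcal Y_0\to\mathcal U_0$.

The objective is $I=\Phi^*$, where $\Phi:\mathcal U_0\to[0,\infty]$ is convex and lower semicontinuous with $\Phi(0)=0$. The domain of $\Phi$ is absorbing, and $\Phi$ vanishes identically on no line through $0$.

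Let $\Lambda=\Phi\circ T^T$, and let $|\cdot|_\Lambda$ be the gauge of $\{y;\Lambda(\pm y)\le1\}$. Let $\mathcal X\subset\mathcal X_0$ be the dual of $(\mathcal Y_0,|\cdot|_\Lambda)$, and $C=C_0\cap\mathcal X$. By [16, Theorem 3.2(a), Lemmas 6.2 and 6.6], $I$ is inf-compact, $\operatorname{dom}\Lambda^*\subset\mathcal X$, and

$$\Lambda^*(x)=\inf\{I(\ell);\ T\ell=x\}.$$

The extended dual problem of [16] is

$$\text{maximize }\ \inf_C y-\bar\Lambda(y)\ \text{ over all linear forms } y \text{ on }\mathcal X, \tag{D$_2$}$$

where $\bar\Lambda(y)=\sup_{\mathcal X}(y-\Lambda^*)$.

**Corollary 3.4.** *In this setting assume (1), and let $C_0$ be either closed and convex, or convexly analytic. Let $m$ be a Radon probability measure on $\mathcal X_0$ with a compact partition such that $Z(L_n)\subset\mathcal X$ for all $n$. Then there is an $m$-Lusin form $\bar y$ on a subspace $W\supset\mathcal X$ whose restriction to $\mathcal X$ is norm continuous and solves (D$_2$), and*

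$$\inf_{C_0\cap W}\bar y=\inf_{C}\bar y=v+\bar\Lambda(\bar y).$$

The hypothesis on $m$ holds if $m(\mathcal X)=1$. It also holds if $\int|\langle y,z\rangle|\,m(dz)\le M|y|_\Lambda$ on $\mathcal Y_0$ for some $M$, as for the Gaussian measure of Section 2.1.

In [16], $C$ is assumed convex and weak* closed in $\mathcal X$. It is then a countable union of compact convex sets, so the corollary applies with $C$ in place of $C_0$. The dual attainment theorem of [16] is the case $m=\delta_0$.

### 3.5. Three examples

In these examples $T$ is the identity.

**Example 3.5 (The range of (Q$_m$)).** Take $\mathcal X_0=\mathbb R^{\mathbb N}$, $I=\frac12\|\cdot\|_2^2$ and $C_0=\{a\}$ with $a\in\ell^2$. Then (1) holds, $V=\ell^2$, and every multiplier equals $\langle a,\cdot\rangle$ on $\ell^2$. Let $m=\bigotimes_nN(0,s_n^2)$ with $s_n>0$. Then (Q$_m$) holds exactly when $\sum a_n^2s_n^2<\infty$.

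Indeed, if this sum is finite, $\sum a_nz_n$ converges almost everywhere. On its set of convergence it defines a multiplier, which is $m$-Lusin by Egorov's theorem and Lemma 5.4(b). Conversely, a measurable linear form on a subspace of full Gaussian measure is bounded on the Cameron–Martin unit ball [4, Section 2.10], which forces the sum to be finite.

For $s_n=1$, the measure is interior by Bessel's inequality, although $m(V)=0$. For unbounded $(s_n)$, condition (Q$_m$) holds for some $a$ and fails for others. Since $V$ does not depend on $a$, such a measure is not interior.

**Example 3.6 (Convex and Borel is not enough).** Let $\mathcal X_0$ be the space of measures on $[0,1]$ with its weak* topology, $I$ the total variation norm, and $\lambda$ Lebesgue measure. Let $C_0$ consist of the measures $\mu-\lambda$, with $\mu$ a finitely supported probability measure. This set is convex and $\sigma$-compact. We have $v=2$, $V=\mathcal X_0$ and $\varphi(z)\ge2-\|z\|$. So (Q$_m$) holds for the image $m$ of $\lambda$ under $t\mapsto\delta_t$.

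A multiplier satisfies $|y|\le\|\cdot\|$ and $y(\delta_t-\lambda)\ge2$. Hence $y(\delta_t)=1$ for all $t$, and $y(\lambda)=-1$. If $y$ were $m$-Lusin, we would have $y(\lambda|_A)=\lambda(A)$ for some compact $A$ with $\lambda(A)>1/2$. This gives $y(\lambda)>0$, a contradiction.

**Example 3.7 (No Borel multiplier).** Take $\mathcal X_0=\ell^\infty$ with its weak* topology, $I=\frac12\|\cdot\|_\infty^2$ and $C_0=\{a\}$, where $a_n=1-1/n$. Again (1) holds. A multiplier satisfies $\|y\|=y(a)=1$. If $u$ has finite support, then $\|a\pm\varepsilon u\|_\infty=1$ for small $\varepsilon$, so $y(u)=0$. Hence $y(\mathbf 1)=1$, and $A\mapsto y(\mathbf 1_A)$ is a finitely additive probability on $\mathbb N$ vanishing on finite sets.

If it were Borel, the topological zero-one law [10] would make it equal to a constant $c$ on a comeagre set. Generic partitions of $\mathbb N$ into two and into three parts would then give $2c=1=3c$. By Larson's theorem [15], it is even consistent with ZFC that no such set function is universally measurable.

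## 4. Some applications

Here $\mathcal X_0$ is a separable Banach space, $\mathcal P_1$ is the set of its Borel probability measures with a finite first moment, and $TQ=\int z\,Q(dz)$. On $\mathcal P_1$ we consider

$$I(Q)=H(Q\mid R)\qquad\text{or}\qquad I(Q)=\int c\,dQ, \tag{3}$$

and we set $I=+\infty$ elsewhere. The first function is the relative entropy with respect to an arbitrary Borel probability measure $R$. In the second, $c:\mathcal X_0\to[0,\infty]$ is Borel.

### 4.1. A common lemma

Let $\mathcal L_0$ be the space of signed measures with a finite first moment, with the norm

$$\sup\Big\{\int u\,d\ell;\ |u(0)|\le1,\ \operatorname{Lip}u\le1\Big\}.$$

Then $T$ is continuous. The norm induces the Wasserstein distance on $\mathcal P_1$, which is complete and separable.

Both epigraphs in (3) are Borel in $\mathcal P_1\times\mathbb R$. The closed convex hull of a compact subset of either epigraph is compact, and it stays in the epigraph. For the entropy this follows from convexity and lower semicontinuity. For the linear cost it holds because the points of the hull are mixtures of points of the compact set. By Lemma 5.1(b), both epigraphs are convexly analytic.

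An affine function $f$ on an affine subspace $F$ is called *$Q$-Lusin* if there are increasing compact convex sets $K_j\subset F$, with $Q(K_j)\to1$, on each of which $f$ is continuous.

**Lemma 4.1.** *Let $I$ be as in (3), let $C_0$ be convexly analytic, and let $Q_0$ be feasible. There is a $Q_0$-Lusin affine function $f$ on an affine subspace $F$ such that*

- (a) $f\ge v$ *on* $C_0\cap F$;
- (b) $f(TQ)\le I(Q)$ *whenever* $TQ\in F$;
- (c) $\int f\,dQ\ge v$ *for every feasible $Q\ll Q_0$ with $f^+\in L^1(Q)$.*

*Proof.* Both functions in (3) have the following property, by dominated convergence. Let $I(Q)<\infty$, and let $(u_j)$ be uniformly bounded probability densities with respect to $Q$. Then $I(u_jQ)<\infty$, and $I(u_jQ)\to I(Q)$ if $u_j\to1$ $Q$-almost everywhere.

Put $x_0=TQ_0$, and let $m$ be the image of $Q_0$ under $z\mapsto z-x_0$. For $|h|\le1$, the probability measures $Q_\pm=\big(1\pm\frac12(h-\int h\,dQ_0)\big)Q_0$ belong to $\operatorname{dom}I$, and

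$$TQ_\pm-x_0=\pm\tfrac12\int h(z)(z-x_0)\,Q_0(dz).$$

So $m$ is interior. Let $\bar y$ be an $m$-Lusin multiplier with domain $W$, and put $F=x_0+W$. By (2), the number $\beta=\inf_{x\in C_0\cap F}\bar y(x-x_0)$ lies in $[v-I(Q_0),0]$. The function

$$f=v-\beta+\bar y(\cdot-x_0)$$

satisfies (a) by definition and (b) by (2). It is $Q_0$-Lusin by Lemma 5.4(c). Let $(K_j)$ be the corresponding sets.

Let $Q$ be as in (c). Then $TQ-x_0\in D\cap(-D)$, so $TQ\in C_0\cap F$. Put $Q^j=Q(\cdot\mid K_j)$, so that $TQ^j\in K_j$ and $f(TQ^j)=\int f\,dQ^j$. Fix $s>0$. For large $j$, the measure $(1+s)Q-sQ^j$ is a probability measure. Its density with respect to $Q$ is at most $1+s$ and tends to $1$ almost everywhere. By (b),

$$(1+s)f(TQ)-s\int f\,dQ^j\le I(Q)+o(1).$$

Since $f^+\in L^1(Q)$, we have $\int f\,dQ^j\to\int f\,dQ$. Dividing by $s$ and letting $s\to\infty$ gives $\int f\,dQ\ge f(TQ)\ge v$. ∎

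### 4.2. Dominating half-spaces

Let $X_n$ be the mean of independent vectors $Z_1,\dots,Z_n$ with law $R$.

**Theorem 4.2.** *Let $C_0$ be Borel and measure convex, and suppose that*

$$v=\inf\{H(Q\mid R);\ Q\in\mathcal P_1,\ TQ\in C_0\}<\infty.$$

*There are a Borel set $S$ and an affine function $f$ on an affine subspace $F\supset S$ with the following properties.*

- (a) *$Q_*=e^f\mathbf 1_SR$ is a probability measure, $f$ is $Q_*$-Lusin, and $f\ge v$ at every point of $C_0\cap F$.*
- (b) *$H(Q\mid R)\ge v+H(Q\mid Q_*)$ for every feasible $Q$.*
- (c) *For all $n$,*
 $$\mathbb P(X_n\in C_0)=e^{-nv}\,\mathbb E_*\big[e^{-n(f(X_n)-v)};\,X_n\in C_0\big],$$
 *where under $\mathbb E_*$ the $Z_i$ are independent with law $Q_*$.*
- (d) *Unless $Q_*=R(\cdot\mid S)$, one has $\mathbb P(X_n\in C_0)=O(n^{-1/2}e^{-nv})$.*

By (b), $Q_*$ is Csiszár's generalized $I$-projection. The existence of that projection and the bound $e^{-nv}$ are in [7]. Statements of type (a), (c) and (d), with a continuous $f$, are known for convex sets with nonempty interior under exponential moment conditions [20], [8], [14]. Neither assumption is made here.

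*Proof.* We first find a feasible $Q_0$ which dominates all feasible measures. Choose feasible $Q_k$ such that $\bigcup_k\{dQ_k/dR>0\}$ has maximal $R$-measure. Replace $Q_k$ by $(1-\eta_k)Q_1+\eta_kQ_k$ with $\eta_k>0$ small. We may then assume that the entropies and first moments are bounded and that $TQ_k\to TQ_1$. By measure convexity, $Q_0=\sum_k2^{-k}Q_k$ is feasible, and it has the required property.

Apply Lemma 4.1 and put $S=\{dQ_0/dR>0\}\cap\bigcup_jK_j$. Let $a_j=\int_{S\cap K_j}e^f\,dR$, which is positive for large $j$. For $Q=a_j^{-1}e^f\mathbf 1_{S\cap K_j}R$, Lemma 4.1(b) reads

$$\int f\,dQ\le\int f\,dQ-\log a_j.$$

Hence $a=\int_Se^f\,dR$ belongs to $(0,1]$.

Put $Q_*=a^{-1}e^f\mathbf 1_SR$, and let $Q$ be feasible. The inequality $rq\le e^r+q\log q-q$ shows that $f^+\in L^1(Q)$. By Lemma 4.1(c),

$$H(Q\mid R)=H(Q\mid Q_*)+\int f\,dQ-\log a\ \ge\ H(Q\mid Q_*)+v-\log a.$$

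Taking the infimum over $Q$ gives $a\ge1$. So $a=1$, which proves (a) and (b).

Next, almost surely on $\{X_n\in C_0\}$, all the $Z_i$ belong to $S$. Otherwise there is a compact set $A\subset\mathcal X_0^n$ of positive probability on which the mean is in $C_0$ and one fixed coordinate is outside $S$. Let $Q$ be the average of the $n$ marginals of $R^{\otimes n}(\cdot\mid A)$. It has compact support and a bounded density, and $TQ\in C_0$ by measure convexity. So $Q$ is feasible and $Q(S)<1$, which contradicts $Q\ll Q_0$.

On $S^n$ we have $X_n\in F$ and $\sum_if(Z_i)=nf(X_n)$. A change of measure gives (c).

By (a), the expectation in (c) is at most

$$\sum_{k\ge0}e^{-k}\,\mathbb P_*\Big(\sum_{i\le n}f(Z_i)-nv\in[k,k+1]\Big).$$

If $Q_*\ne R(\cdot\mid S)$, the variables $f(Z_i)$ are not almost surely constant. For a sum of $n$ independent copies of such a variable, the probability of an interval of length $1$ is $O(n^{-1/2})$, uniformly in the interval [21, Chapter III]. This proves (d). ∎

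### 4.3. Moment problems

**Theorem 4.3.** *Let $I(Q)=\int c\,dQ$ with $c\ge0$ Borel, let $C_0$ be convexly analytic, and let $Q_0$ be feasible. There is a $Q_0$-Lusin affine function $f$ on an affine subspace $F$ such that*

$$f\le c\ \text{ on }F,\qquad f\ge v\ \text{ on }C_0\cap F,\qquad \int f\,dQ\ge v\ \text{ for every feasible }Q\ll Q_0.$$

*If $Q_0$ is optimal, then $f=c$ $Q_0$-almost everywhere. In that case there are increasing compact sets $S_j$, with $Q_0(S_j)\to1$, such that every probability measure on $S_j$ minimizes $I$ among the elements of $\mathcal P_1$ with the same barycentre.*

*Proof.* Lemma 4.1(b), applied to Dirac measures, gives $f\le c$. So the integrability condition in Lemma 4.1(c) is satisfied. If $Q_0$ is optimal, then $v\le\int f\,dQ_0\le\int c\,dQ_0=v$, and $f=c$ almost everywhere.

Choose increasing compact sets $S_j\subset K_j\cap\{f=c\}$ with $Q_0(S_j)\to1$. If $\alpha$ is a probability measure on $S_j$ and $T\alpha'=T\alpha$, then

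$$I(\alpha)=\int f\,d\alpha=f(T\alpha')\le I(\alpha').\qquad∎$$

In finite dimension, supporting affine functions are classical [12]. The monotonicity principles of [2] and [25] compare finitely supported measures. For constraints of the present form, the last assertion extends the comparison to all measures on $S_j$.

## 5. Convexly analytic sets and discs

The arguments of this section are standard. We include them so that Section 6 is self-contained.

**Lemma 5.1.** *The following sets are convexly analytic:*

- (a) *convex countable unions of compact convex sets;*
- (b) *continuous images of $\mathcal N$ in which every compact subset is contained in a compact convex subset;*
- (c) *finite products, continuous linear images and finite intersections of convexly analytic sets, and their intersections with closed convex sets.*

*Proof.* (a) If $A=\bigcup_nK_n$, take $\kappa(\sigma)=K_{\sigma_1}$. The convex hull of finitely many compact convex sets is compact.

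(b) If $A=g(\mathcal N)$, take $\kappa(\sigma)=\{g(\sigma)\}$. The set $\{\sigma;\sigma\le\tau\}$ is compact.

(c) For a product, use the odd coordinates of $\sigma$ for one factor and the even ones for the other. For an image, or an intersection with a closed convex set, apply that operation to each $\kappa(\sigma)$. Finally, $A\cap B$ is a projection of the intersection of $A\times B$ with the diagonal. ∎

The next lemma is the core of the proof of Choquet's theorem.

**Lemma 5.2.** *Let $\Gamma=\bigcup_\sigma\kappa(\sigma)$, with $\kappa$ upper semicontinuous. Let $\mathcal G$ be a family of subsets of $\Gamma$ which is stable under taking subsets and unions of increasing sequences. If every $\kappa[\tau]$ has a neighbourhood in $\Gamma$ belonging to $\mathcal G$, then $\Gamma\in\mathcal G$.*

*Proof.* For $s\in\mathbb N^k$, let $\Gamma_s$ be the union of the $\kappa(\sigma)$ with $\sigma_i\le s_i$ for all $i\le k$. Then $\Gamma_{(s,n)}$ increases to $\Gamma_s$ as $n\to\infty$. If $\Gamma\notin\mathcal G$, we can therefore choose $\tau$ inductively with $\Gamma_{(\tau_1,\dots,\tau_k)}\notin\mathcal G$ for all $k$.

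Let $O\in\mathcal G$ be relatively open and contain $\kappa[\tau]$. For each $k$ there is $\sigma^k$ with $\sigma^k_i\le\tau_i$ for $i\le k$ and $\kappa(\sigma^k)\not\subset O$. A subsequence converges to some $\sigma\le\tau$. As $\kappa(\sigma)\subset O$, this contradicts upper semicontinuity. ∎

**Lemma 5.3.** *Let $A\subset\mathcal X_0$ be convexly analytic.*

- (a) *For every Radon measure $m$, $m^*(A)=\sup\{m(H);\ H\subset A\text{ compact and convex}\}$.*
- (b) *If $A$ is symmetric and absorbs every point of a disc $K$, then $rK\subset A$ for some $r>0$.*

*Proof.* (a) Let $a$ exceed the supremum. By outer regularity, Lemma 5.2 applies to the subsets of $A$ of outer measure at most $a$. So $m^*(A)\le a$.

(b) The span $X_K$ of $K$ is a Banach space with unit ball $K$, and it embeds continuously in $\mathcal X_0$. For a finite sequence $s$, let $F_s$ be the closure of the union of the $\kappa(\sigma)$ with $\sigma$ extending $s$. Upper semicontinuity gives $\kappa(\sigma)=\bigcap_kF_{(\sigma_1,\dots,\sigma_k)}$.

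Thus $A'=A\cap X_K$ results from Souslin's operation on closed subsets of $X_K$, so it has the Baire property [10, Section 29]. It is not meagre, since $X_K=\bigcup_nnA'$. By Pettis's theorem [10, Theorem 9.9], $A'-A'=2A'$ is a neighbourhood of $0$. ∎

For a compact set $L\subset\mathcal X_0$, let $\hat L$ be the smallest disc containing $L$. It exists by (H1).

**Lemma 5.4.** *Let $m$ be a Radon probability measure and $L$ a compact set.*

- (a) *$Z(L)$ is a disc contained in $\hat L$, and $\sup_{Z(L)}u=\int_L|u|\,dm$ for every continuous linear form $u$.*
- (b) *If a form $y$ is defined and continuous on $\hat L$, then $\sup_{\hat L}|y|=\sup_L|y|$, and $y(\int_Lh(z)z\,m(dz))=\int_Lhy\,dm$ for every bounded Borel $h$.*
- (c) *If a form is continuous on two discs, it is continuous on the convex hull of their union, which is a disc.*

*Proof.* A Radon probability measure on a compact convex set has a barycentre in that set, and continuous affine functions commute with barycentres [22]. Splitting $h$ into its positive and negative parts gives the existence of the averages, the inclusion in (a), and the integral formula in (b).

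The set $Z(L)$ is a weakly continuous image of the weak* compact unit ball of $L^\infty(m|_L)$. So it is closed, and hence compact. The supremum in (a) is attained at $h=\operatorname{sign}u$. The first equality in (b) holds because the absolutely convex hull of $L$ is dense in $\hat L$.

For (c), the map $(s,z,z')\mapsto sz+(1-s)z'$ sends the compact space $[0,1]\times K\times K'$ onto the convex hull. It is therefore a quotient map, and its composition with the form is continuous. ∎

We also use **Komlós's theorem** [13]: a bounded sequence in $L^1$ of a probability space has a subsequence whose Cesàro means converge almost everywhere to an integrable function.

## 6. The proofs of the results of Section 3

Put

$$E=\{(x-T\ell,t);\ x\in C_0,\ \ell\in\mathcal L_0,\ I(\ell)\le t<\infty\}.$$

By Lemma 5.1, $E$ is convexly analytic. Its projection on $\mathcal X_0$ is $D$, and $\varphi(z)=\inf\{t;(z,t)\in E\}$. In particular $(0,v+1)\in E$.

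### 6.1. Necessity of (Q$_m$)

Let $y$ be an $m$-Lusin multiplier. By inner regularity, there is a compact partition $(L_n)$ such that each $L_n$ lies in a disc on which $y$ is defined and continuous. For $h$ as in (Q$_m$), Lemma 5.4 and (2) give

$$\varphi\Big(\int h(z)z\,m(dz)\Big)\ge v-\int hy\,dm.$$

So (Q$_m$) holds with $M_n=1+\int_{L_n}|y|\,dm$.

### 6.2. Sufficiency of (Q$_m$)

Fix $(L_n)$ and $(M_n)$ as in (Q$_m$), and let $m_n=m|_{L_n}$. Put $\Gamma=E\times E\times\mathbb N$. We say that a form $y$ *serves* the point $((z,t),(z',t'),n)$ of $\Gamma$ if the following three conditions hold.

- **(S1)** If $z\in\operatorname{dom}y$, then $t+y(z)\ge v-1/n$. The same holds for $(z',t')$.
- **(S2)** If $z+z'=0$, then $z\in\operatorname{dom}y$.
- **(S3)** $y$ is $m_n$-Lusin and $\int|y|\,dm_n\le M_n$.

Let $\mathcal G$ be the family of the sets $A\subset\Gamma$ for which one form serves all points of $A$. It is stable under taking subsets. We check the other two hypotheses of Lemma 5.2.

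**Lemma 6.1.** *Let $H\subset E$ be compact and convex, and let $k\in\mathbb N$. Then $H\times H\times\{1,\dots,k\}$ has a neighbourhood in $\Gamma$ belonging to $\mathcal G$.*

*Proof.* Enlarging $H$, we may assume that $(0,v+1)\in H$. Let $Z$ be the convex hull of the discs $M_n^{-1}Z(L_n)$, $n\le k$. It is a disc.

For $z\in Z$ and $s\ge0$, the point $sz$ equals $\int h(w)w\,m(dw)$ for some $h$ vanishing outside $L_1\cup\dots\cup L_k$, with $\sum_nM_n\sup_{L_n}|h|\le s$. By (Q$_m$), $\varphi(sz)\ge v-s$. Hence $E$ does not meet

$$N=\{(sz,\ v-1/k-s);\ s\ge0,\ z\in Z\}.$$

The set $N$ is convex. It is closed because $Z$ is compact and the second coordinate determines $s$. By the Hahn–Banach theorem, there are a continuous linear form $u$ and a real number $\lambda$ such that

$$\min_{(z,t)\in H}\{u(z)+\lambda t\}>\lambda(v-1/k)+\sup_{s\ge0}s\big(\sup_Zu-\lambda\big).$$

The right side is finite, so $\sup_Zu\le\lambda$ and the last term is $0$. Testing at $(0,v+1)$ gives $\lambda>0$.

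Put $y=u/\lambda$, with $\operatorname{dom}y=\mathcal X_0$. The set

$$O=\{(z,t)\in E;\ t+y(z)>v-1/k\}$$

is open in $E$ and contains $H$. For $n\le k$, the form $y$ is continuous on $\hat L_n$, and $\int|y|\,dm_n=\sup_{Z(L_n)}y\le M_n$. So $y$ serves every point of $O\times O\times\{1,\dots,k\}$. ∎

**Lemma 6.2.** *The family $\mathcal G$ is stable under unions of increasing sequences.*

*Proof.* Let $A_i\uparrow A$, and let $y_i$ serve every point of $A_i$. Let $J_i$ and $J$ be the projections of $A_i$ and $A$ on $\mathbb N$.

*Step 1: averaging.* By (S3), the functions

$$g_i=\sum_{n\in J_i}2^{-n}M_n^{-1}\,y_i\mathbf 1_{L_n}$$

are defined almost everywhere and lie in the unit ball of $L^1(m)$. Pass to a subsequence, which does not change $A$, so that their Cesàro means $G_k$ converge almost everywhere to a finite limit. Then $\frac1k\sum_{k<i\le2k}g_i=2G_{2k}-G_k$ converges almost everywhere too. Define

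$$\tilde y_k=\frac1k\sum_{k<i\le2k}y_i\qquad\text{on}\qquad\bigcap_{k<i\le2k}\operatorname{dom}y_i .$$

Conditions (S1)–(S3) pass to such finite averages; for (S3), intersect the discs. So $\tilde y_k$ serves every point of $A_k$. As the $L_n$ are disjoint and $J_i\uparrow J$, the sequence $(\tilde y_k)$ converges $m_n$-almost everywhere for each $n\in J$.

*Step 2: the limit form.* Let $W$ be the set of the points $z$ which belong to $\operatorname{dom}\tilde y_k$ for all large $k$ and satisfy $\limsup_k|\tilde y_k(z)|<\infty$. It is a vector subspace. For $z\in W$, let $y(z)$ be the limit of $\tilde y_k(z)$ along a fixed free ultrafilter. Then $y$ is a form on $W$.

Fix $((z,t),(z',t'),n)\in A$. There is $k_0$ such that this point is served by all $\tilde y_k$ with $k\ge k_0$. Condition (S1) passes to the limit. If $z+z'=0$, then for $k\ge k_0$ we have $z\in\operatorname{dom}\tilde y_k$ and

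$$v-1/n-t\ \le\ \tilde y_k(z)\ \le\ t'-v+1/n .$$

So $z\in W$, which is (S2).

*Step 3: the Lusin property.* Let $\varepsilon>0$. For $k\ge k_0$, choose a disc $K_k\subset\operatorname{dom}\tilde y_k$ on which $\tilde y_k$ is continuous, with $m_n(\mathcal X_0\setminus K_k)<\varepsilon2^{-k-1}$. Let $K=\bigcap_{k\ge k_0}K_k$. By Egorov's theorem and inner regularity, there is a compact set $L\subset K$, with $m_n(\mathcal X_0\setminus L)<\varepsilon$, on which $(\tilde y_k)$ converges uniformly.

Since $K$ is a disc, $\hat L\subset K$. By Lemma 5.4(b), for $k,k'\ge k_0$,

$$\sup_{\hat L}|\tilde y_k-\tilde y_{k'}|=\sup_L|\tilde y_k-\tilde y_{k'}| .$$

So the convergence is uniform on $\hat L$. Therefore $\hat L\subset W$ and $y$ is continuous on $\hat L$. This shows that $y$ is $m_n$-Lusin. Finally, $y=\lim_k\tilde y_k$ $m_n$-almost everywhere, and Fatou's lemma gives $\int|y|\,dm_n\le M_n$. This is (S3). ∎

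*End of the proof of Theorem 3.1.* Let $\kappa'$ witness that $E\times E$ is convexly analytic, and put

$$\kappa(\sigma)=\kappa'(\sigma_2,\sigma_3,\dots)\times\{\sigma_1\}.$$

This map is upper semicontinuous and its values cover $\Gamma$. Each $\kappa[\tau]$ lies in a set $H\times H\times\{1,\dots,\tau_1\}$, with $H\subset E$ compact and convex. By Lemmas 6.1, 6.2 and 5.2, one form $\bar y$ serves every point of $\Gamma$.

By (S2), its domain $W$ contains $D\cap(-D)$, and hence $V$. Since (S1) holds for every $n$, we have $t+\bar y(z)\ge v$ for all $(z,t)\in E$ with $z\in W$. This is (2). By (S3) and Lemma 5.4(c), $\bar y$ is $m$-Lusin and satisfies the stated bounds. ∎

### 6.3. Proof of Theorem 3.2

Let

$$B=\{z;\ (z,v+1)\in E\text{ and }(-z,v+1)\in E\}.$$

This set is symmetric, and it is convexly analytic by Lemma 5.1. For $z\in V$, the convex function $s\mapsto\varphi(sz)$ is finite near $0$, hence continuous at $0$. So $B$ absorbs every point of $V$. By Lemma 5.3(b), for every disc $K\subset V$ there is $r>0$ such that

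$$\varphi\le v+1\quad\text{on } rK. \tag{4}$$

(a) Let $Z(L_n)\subset V$ for all $n$. Choose $r_n$ as in (4) for $Z(L_n)$, and put $M_n=1/r_n$. Let $h$ be as in (Q$_m$), and put

$$z=\int h(w)w\,m(dw),\qquad s=\sum_nM_n\sup_{L_n}|h|.$$

If $s=0$, then $z=0$ and there is nothing to prove. Otherwise $-z/s$ is a convex combination of points of the sets $r_nZ(L_n)$, so $\varphi(-z/s)\le v+1$. By convexity,

$$(1+s)v\le\varphi(z)+s\varphi(-z/s)\le\varphi(z)+s(v+1).$$

Thus $\varphi(z)\ge v-s$.

(b) Lemma 5.3(a), applied to the sets $n(D\cap(-D))$, provides compact convex sets $H\subset V$ of measure arbitrarily close to $1$. The convex hull of $H\cup(-H)$ is a disc in $V$. Take a compact partition whose pieces each lie in such a disc, and apply Lemma 5.4(a).

(c) By (2) and (4), a multiplier is at least $-1$ on the symmetric set $rK$. ∎

### 6.4. Proof of Theorem 3.3

Let $\bar y$ be the multiplier of Theorem 3.1, and let $\bar\ell$ be any minimizer. Taking $\ell=\bar\ell$ in (2) gives (a), and taking $x=\bar x$ gives (b).

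Conversely, assume (a) and (b), and let $\ell$ be feasible. Then $T\ell-\bar x\in D\cap(-D)\subset W$. Hence

$$I(\ell)\ge I(\bar\ell)+\bar y(T\ell-\bar x)\ge I(\bar\ell).\qquad∎$$

### 6.5. Proof of Corollary 3.4

We first check that $\operatorname{dom}\Lambda^*$ spans $\mathcal X$. The set $K=\{\Lambda^*\le1\}$ is compact and convex. Let $y\in\mathcal Y_0$ satisfy $|\langle x,y\rangle|\le1$ on $K$. Since $x/\Lambda^*(x)\in K$ when $1<\Lambda^*(x)<\infty$, we get $\Lambda(\pm y)=\Lambda^{**}(\pm y)\le1$. So $|y|_\Lambda\le1$. By the bipolar theorem, the convex hull of $K\cup(-K)$ contains the unit ball of $\mathcal X$.

As $0\in\operatorname{dom}\Lambda^*=T(\operatorname{dom}I)$, condition (1) now gives $v<\infty$ and $\mathcal X\subset V$.

Suppose that $C_0$ is convexly analytic. Then (H1)–(H3) hold and $m$ is interior. Let $\bar y$ be an $m$-Lusin multiplier with domain $W$. The unit ball of $\mathcal X$ is a disc, so $\bar y$ is norm continuous on $\mathcal X$ by Theorem 3.2(c). Since $T(\operatorname{dom}I)\subset W$, inequality (2) and weak duality give

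$$\inf_{C_0\cap W}\bar y\ \ge\ v+\bar\Lambda(\bar y)\ \ge\ \inf_C\bar y\ \ge\ \inf_{C_0\cap W}\bar y .$$

All these numbers are equal, and $\bar y|_{\mathcal X}$ solves (D$_2$).

Suppose now that $C_0$ is closed and convex. Choose increasing discs $K_j$ containing the unit ball of $\mathcal X$, with $m(K_j)\to1$. Let $X_1=\bigcup_jjK_j$, which is a vector subspace. The set $C_0\cap X_1$ is convexly analytic by Lemma 5.1(a), and it has the same trace on $\mathcal X$ as $C_0$. Apply the first case to it, and restrict the resulting form to $W\cap X_1$. The restriction is still $m$-Lusin, as one sees by intersecting its discs with the $K_j$. ∎
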